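# Global Convergence of SSLE Iterations with an Arbitrary Frozen Jacobian for Monotone Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential systems of linear equations (SSLE) algorithm of Li and Jian uses each coefficient matrix three times and then forms a new one. We ask what happens to the complementarity constraints if the matrix is never renewed. Let the lower level problem be monotone and solvable, and freeze the Jacobian of the smoothed complementarity function at an arbitrary point. We prove that every constant step size below the smallest frozen partial derivative gives convergence to a lower level solution from every initial point. The square roots of the smoothing parameters and the errors in the upper level variable must be summable, and the convergence is R-linear if they decay geometrically. No line search, nondegeneracy or boundedness assumption is needed. The step bound is best possible for the Chen–Harker–Kanzow–Smale function, and within a factor two of best possible for the Fischer–Burmeister function. The iteration need not be nonexpansive in any norm. The proof also shows that Douglas–Rachford splitting with unequal, coordinate dependent step sizes solves every solvable maximal monotone complementarity problem from a nonnegative start, under the same step bound, with residual $O(k^{-1/2})$.

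**Key words:** complementarity constraints, Douglas–Rachford splitting, frozen Jacobian, global convergence, sequential systems of linear equations

## 1. Introduction

Factorizations account for much of the cost of Newton type methods for problems with complementarity constraints, so it is useful to know how long one factorization can be kept. Consider the problem

$$\min f(x,y)\quad\text{s.t.}\quad x\in X,\quad w=Nx+My+q,\quad 0\le w\perp y\ge 0, \tag{1.1}$$

where $X$ is a polyhedron and $M\in\mathbb R^{m\times m}$. Following Fukushima, Luo and Pang [4], Li and Jian [9] replace the complementarity condition by the equations $\Phi(y,w,\mu)=(\phi(y_i,w_i,\mu))_{i=1}^m=0$, where

$$\phi(a,b,\mu)=a+b-\sqrt{a^2+b^2+\lambda ab+(2-\lambda)\mu},\qquad \lambda\in[-2,2). \tag{1.2}$$

This is a smoothed form of the family of Kanzow and Kleinmichel [8]. The value $\lambda=0$ gives the Fischer–Burmeister function, and the endpoint $\lambda=-2$ gives the Chen–Harker–Kanzow–Smale (CHKS) function. The linearized constraints are

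$$\Gamma_y\,\mathrm dy+\Gamma_w\,\mathrm dw=-\Phi(y,w,\mu),\qquad \mathrm dw=N\,\mathrm dx+M\,\mathrm dy, \tag{1.3}$$

where the positive diagonal matrices $\Gamma_y,\Gamma_w$ contain the partial derivatives of $\phi$.

An iteration in [9] solves three systems with one matrix. The third system corrects the step by imposing (1.3) again, with a new value of $\Phi$ and the old $\Gamma_y,\Gamma_w$. This suggests the following question.

*If the correction is repeated forever, with a Jacobian computed once at an arbitrary point, does it still solve the complementarity constraints?*

The classical theory of such chord iterations is local and needs a nonsingular Jacobian at the solution [13]. Globally convergent smoothing Newton methods, such as [7], renew the matrix and use a line search. The global results that we know for a fixed matrix all concern $\lambda=-2$ and $\mu=0$, where $\phi=2\min(a,b)$.

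- For $\Gamma_y=\Gamma_w=I$, the damped iteration is Douglas–Rachford splitting [1, 2, 5, 10]. It converges for monotone problems because it is an averaged nonexpansive map, and its residual is $O(k^{-1/2})$ [6].
- For $\Gamma_y=\gamma I$ and $\Gamma_w=\gamma' I$ with $\gamma\ne\gamma'$, it is Douglas–Rachford splitting with different step sizes in the two resolvents. Ryu [15] showed that such a scheme can diverge for a general pair of monotone operators.
- Nilsson, Åkerman and Giselsson [12] found the exact range of convergence of the latter scheme when both operators are subdifferentials. In our notation the range is $\tau<\min(\gamma,\gamma')$, where $\tau$ is the damping factor, and the hypothesis means that $M$ is symmetric positive semidefinite. This is the closest earlier result.

In this paper we answer the question affirmatively for all functions (1.2), all positive diagonal $\Gamma_y,\Gamma_w$, and all solvable lower level problems with a monotone, possibly nonsymmetric $M$. It suffices that $\tau$ be smaller than every diagonal entry of $\Gamma_y$ and $\Gamma_w$, and that the perturbations caused by $\mu$ and $x$ be summable. For $\lambda>-2$, the undamped correction also converges if the Jacobian was computed with a large enough smoothing parameter. These results concern the constraints of (1.1); we make no claim that the upper level variable becomes optimal.

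Nonexpansiveness is lost in this generality. We replace it by a Lyapunov function built from the two partial primitives of $\phi$.

The rest of the paper has six sections. Section 2 collects properties of $\phi$, and Section 3 states the algorithm. Convergence is proved in Section 4. Section 5 gives rates that do not depend on the problem and that also hold for nonlinear monotone maps. Section 6 contains three examples showing the limits of the results, and Section 7 concludes.

## 2. Preliminaries

Throughout, $\lambda\in[-2,2)$, $\tau>0$ and the positive diagonal matrices

$$\Gamma_y=\operatorname{diag}(\gamma_i),\qquad \Gamma_w=\operatorname{diag}(\gamma_i')$$

are fixed. The smallest and largest of the $2m$ diagonal entries are denoted by $\underline\gamma$ and $\overline\gamma$. Norms are Euclidean. For $t=(a,b)\in\mathbb R^2$ we write $s=a+b$, and we put

$$\mathcal H=\{t:s\ge0\},\qquad \psi_i(a,b)=\tau\phi(a/\gamma_i,\,b/\gamma_i',\,0),$$

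$$\alpha_i=\frac{\tau(2-\lambda)}{2\gamma_i},\qquad \beta_i=\frac{\tau(2-\lambda)}{2\gamma_i'}.$$

Let $L$ be the supremum of the partial derivatives of $\psi_1,\dots,\psi_m$ over the points of $\mathcal H$ at which they are differentiable. We use two assumptions.

**(H1)** There is a positive diagonal matrix $\Lambda$ with $y^{\mathrm T}\Lambda My\ge0$ for all $y$.

**(H2)** $L<2$.

Monotone matrices satisfy (H1) with $\Lambda=I$. The algorithm does not use $\Lambda$.

The letters $c,C,C_1,\dots$ denote positive constants that depend only on $\lambda,\tau,L,\underline\gamma,\overline\gamma$. The values of $c$ and $C$ may change from line to line. Constants written $C'$, and those implied by $O(\cdot)$, may also depend on the problem and on the run. We omit the index $i$ when discussing one coordinate.

**LEMMA 2.1.** *The function $\psi$ has the following properties.*

(i) *It is concave, positively homogeneous and nondecreasing in each variable. Its partial derivatives are at most $2\tau/\underline\gamma$, and it vanishes on the two nonnegative half-axes.*

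(ii) *$\psi\le\min(\alpha a,\beta b)$. Moreover, $a(\beta b-\psi)\le Cb^2$ for $a\ge0$, and $b(\alpha a-\psi)\le Ca^2$ for $b\ge0$.*

(iii) *It has the sign of $\min(a,b)$, and $|\psi|\ge c|\min(a,b)|$.*

(iv) *Under (H2), $s-\psi(t)\ge0$ for all $t\in\mathcal H$.*

*Proof.* For $\mu=0$ the square root in (1.2) is a seminorm, and

$$4(a^2+b^2+\lambda ab)-(2a+\lambda b)^2=(4-\lambda^2)b^2\ge0. \tag{2.1}$$

Hence the partial derivatives of $\phi(\cdot,\cdot,0)$ lie in $[0,2]$, and (i) follows.

We have $\nabla\psi(1,0)=(0,\beta)$ and $\nabla\psi(0,1)=(\alpha,0)$, so concavity gives the first inequality of (ii). The function $\psi(1,\cdot)$ is Lipschitz and is smooth near zero. Thus $\beta b-\psi(1,b)\le Cb^2$ for all $b$. Homogeneity and symmetry give the rest of (ii).

If $\min(a,b)<0$, then (iii) follows from (ii). Otherwise it follows from (i), since $\psi(a,b)\ge\psi(1,1)\min(a,b)$ and $\psi(1,1)\ge\tau(2-\sqrt{2+\lambda})/\overline\gamma$.

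Finally, $\psi\le L\min(a,b)\le s$ on the nonnegative quadrant, and $\psi\le0$ elsewhere. This proves (iv). □

**LEMMA 2.2.** (i) *Assumption (H2) holds if $\tau<\underline\gamma$. For $\lambda>-2$ it also holds if $\tau=\underline\gamma$.*

(ii) *For each $\lambda\in(-2,2)$ there is $\rho_\lambda>0$ with the following property. If $\Gamma_y,\Gamma_w$ are the partial Jacobians of $\Phi$ at $(\bar y,\bar w,\bar\mu)$, where $\bar\mu>0$ and $\bar y_i^2+\bar w_i^2\le\rho_\lambda\bar\mu$ for all $i$, then (H2) holds with $\tau=1$.*

*Proof.* Lemma 2.1(i) gives $L\le2\tau/\underline\gamma$. Now let $\lambda>-2$. The partial derivatives of $\phi(\cdot,\cdot,0)$ are continuous on the unit circle. By (2.1) they take the value 2 only on the negative half-axes, which do not meet the half-plane $\gamma_i y_i+\gamma_i'w_i\ge0$. So $L<2\tau/\underline\gamma$ by compactness, and (i) follows.

The supremum belonging to coordinate $i$ is continuous in $(\gamma_i,\gamma_i')$. For $\tau=1$ it is therefore less than 2 when $(\gamma_i,\gamma_i')$ is near $(1,1)$. The partial derivatives of $\phi$ at $(\bar y_i,\bar w_i,\bar\mu)$ tend to $(1,1)$ as $(\bar y_i^2+\bar w_i^2)/\bar\mu\to0$. This proves (ii). □

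We also need the following local error bound.

**PROPOSITION 2.3** [14]. *Suppose that the set $S$ of solutions of $0\le y\perp My+\bar q\ge0$ is nonempty. Then there is $C'$ such that $\operatorname{dist}(y,S)\le C'\|\min(y,My+\bar q)\|$ whenever the norm on the right is sufficiently small.*

## 3. Algorithm

**ALGORITHM B**

*Step 0 (Initialization).* Choose $\mu_k\ge0$ for $k\ge0$, and $z^0=(x^0,y^0,w^0)$ with $w^0=Nx^0+My^0+q$. Factorize $G=\Gamma_y+\Gamma_wM$. Set $k=0$.

*Step 1 (Direction).* Choose $\mathrm dx^k$ by any upper level rule, for example $\mathrm dx^k=0$. Solve

$$G\,\mathrm dy^k=-\Phi(y^k,w^k,\mu_k)-\Gamma_wN\,\mathrm dx^k,$$

and put $\mathrm dw^k=N\,\mathrm dx^k+M\,\mathrm dy^k$.

*Step 2 (Update).* Put $z^{k+1}=z^k+\tau\,\mathrm dz^k$, increase $k$ by one and return to Step 1.

Thus (1.3) holds at every iteration with the same matrices. Our last assumption is the following.

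**(H3)** There is $x^*$ such that $\sum_k(\sqrt{\mu_k}+\|x^k-x^*\|)<\infty$ and such that the problem

$$w=Nx^*+My+q,\qquad 0\le w\perp y\ge0 \tag{3.1}$$

has a solution.

Both rules for $\mu_k$ used in [9], the superlinear one and the halving rule, satisfy the summability condition.

Under (H1), put $\kappa_i=(\Lambda_{ii}/(\gamma_i\gamma_i'))^{1/2}$ and introduce the scaled variables

$$a_i=\kappa_i\gamma_iy_i,\qquad b_i=\kappa_i\gamma_i'w_i. \tag{3.2}$$

For vectors we again write $t=(a,b)$ and $s=a+b$, and we put $\Psi(t)=(\psi_i(a_i,b_i))_{i=1}^m$. Let $\mathcal G$ be the image under (3.2) of the affine set $\{(y,w):w=Nx^*+My+q\}$. Any $t,t'\in\mathcal G$ satisfy

$$(a-a')^{\mathrm T}(b-b')\ge0,\qquad\text{and hence}\qquad \|t-t'\|\le\|s-s'\|. \tag{3.3}$$

In particular $G$ is nonsingular, so the algorithm is well defined. Also, every $s\in\mathbb R^m$ is the sum $a+b$ of exactly one point $T(s)\in\mathcal G$. A point $t^*\in\mathcal G$ with $\Psi(t^*)=0$ will be called a *solution*. These points correspond to the solutions of (3.1).

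The next lemma allows us to work with nonnegative $s$.

**LEMMA 3.1.** *Suppose that (H1)–(H3) hold. Let $\hat t^k$ be the scaled iterates of Algorithm B, with sums $\hat s^k$. Define*

$$s^k=\max(\hat s^k,0),\qquad t^k=T(s^k),\qquad e^k=s^{k+1}-s^k+\Psi(t^k).$$

*Then $\|t^k-\hat t^k\|$ and $\|e^k\|$ are summable. They decay geometrically if $\mu_k$ and $\|x^k-x^*\|$ do.*

*Proof.* We have $0\le\phi(a,b,0)-\phi(a,b,\mu)\le2\sqrt\mu$. So (1.3) and homogeneity give

$$0\le\hat s_i^{k+1}-\hat s_i^k+\psi_i(\hat t_i^k)\le2\tau\kappa_i\sqrt{\mu_k}. \tag{3.4}$$

By Lemma 2.1(iv), a coordinate $\hat s_i^k$ that becomes nonnegative stays nonnegative. If it is negative for all $k$, then Lemma 2.1(iii) and $\min(a,b)\le s/2$ give $|\hat s_i^{k+1}|\le(1-c)|\hat s_i^k|$. Hence $\|s^k-\hat s^k\|$ decays geometrically.

Since $G$ is nonsingular, $\hat t^k$ is an affine function of $(\hat s^k,x^k)$. Therefore

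$$\|t^k-\hat t^k\|=O(\|s^k-\hat s^k\|+\|x^k-x^*\|).$$

The assertions about $e^k$ follow from (3.4) and the Lipschitz continuity of $\Psi$. □

## 4. Global Convergence and Strong Convergence

Assumption (H2) is in force throughout this section. We first prove inequalities for one coordinate, in which $M$ does not appear, and then add them using (3.3).

Put

$$P(a,b)=\int_0^a\psi(\xi,b)\,\mathrm d\xi,\qquad Q(a,b)=\int_0^b\psi(a,\xi)\,\mathrm d\xi,$$

and define on $\mathcal H$

$$W=\begin{cases}Q,& b\le0,\\ \min(P,Q),& a\ge0,\ b\ge0,\\ P,& a\le0.\end{cases} \tag{4.1}$$

The formulas agree on the half-axes, where $W=0$. For $\lambda=-2$, the primitive $P$ is, on the nonnegative quadrant, a multiple of Fukushima's regularized gap function [3]. If also $\gamma_i=\gamma_i'$, then $W$ is a multiple of the squared residual used in [6].

Let $t\in\mathcal H$ with $a\ge0$, and put $p=\psi(t)$. Between $0$ and $b$, the function $\psi(a,\cdot)$ is monotone and $L$-Lipschitz, and it vanishes at $0$. Therefore

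$$|p|\le L|b|,\qquad \max\Big\{\frac{p^2}{2L},\ |p||b|-\frac L2b^2\Big\}\le Q(t)\le\frac L2b^2. \tag{4.2}$$

The symmetric estimates hold for $P$ when $b\ge0$. Thus on $\mathcal H$

$$\frac{\psi^2}{2L}\le W\le\frac L2\min(a,b)^2\le C\psi^2. \tag{4.3}$$

For $a,b>0$, concavity and monotonicity also give

$$\tfrac12ap\le P(t)\le ap,\qquad \tfrac12bp\le Q(t)\le bp. \tag{4.4}$$

**LEMMA 4.1.** *Let $t\in\mathcal H$ and $t^+=(a^+,b^+)=t+(u,v)$, where $u+v=-\psi(t)$. Then $t^+\in\mathcal H$ and*

$$D:=W(t)-W(t^+)-uv\ \ge\ c\,(\psi(t^+)-\psi(t))^2+c\min(u^2,v^2). \tag{4.5}$$

*Proof.* The inclusion is Lemma 2.1(iv).

In this proof we replace $\psi$ by the infimum of its tangent linear functions at the interior points of $\mathcal H$ where it is differentiable. This changes neither $\psi$ nor $W$ on $\mathcal H$, and all partial slopes now lie in $[0,L]$ on the whole plane.

After exchanging the two variables if necessary, we may assume that $W(t)=Q(t)$ and that either $a>0$ or $t=0$. Put $p=\psi(t)$. Note that $W(t^+)\le Q(t^+)$ whenever $a^+\ge0$.

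*Case 1: $a^+\ge0$ and $ub^+\le0$.* The function $h(\xi)=\psi(a^+,\xi)-\psi(a,\xi)$ is $L$-Lipschitz, vanishes at $0$, and has the sign of $u$ wherever it is nonzero. Hence

$$Q(a^+,b^+)-Q(a,b^+)=\int_0^{b^+}h(\xi)\,\mathrm d\xi\le-\frac{h(b^+)^2}{2L}.$$

Moreover, $Q(a,b^+)-Q(a,b)\le pv+Lv^2/2$ and $-uv=pv+v^2$. It follows that

$$D\ge\Big(1-\frac L2\Big)v^2+\frac{h(b^+)^2}{2L}.$$

This proves (4.5), because $|\psi(t^+)-p|\le L|v|+|h(b^+)|$.

In the remaining cases we show that $D\ge c(u^2+v^2)$, which implies (4.5).

*Case 2: $a^+\ge0$, $ub^+>0$ and $bb^+\le0$.* Here $|v|=|b|+|b^+|$, and both $u$ and $v$ have the sign of $b^+$. So $|u|+|v|=|p|\le L|b|$, and in particular $|u|\le|v|$. By (4.2),

$$\begin{aligned}D&\ge|p||b|-\tfrac L2b^2-\tfrac L2(b^+)^2-|v|(|p|-|v|)\\&=v^2-|p||b^+|-\tfrac L2\big(b^2+(b^+)^2\big)\ \ge\ \big(1-\tfrac L2\big)v^2.\end{aligned}$$

*Case 3: $a^+\ge0$, $u>0$, $b>0$ and $b^+>0$.* Here $a>0$, $p>0$ and $v=-(p+u)$. On the nonnegative quadrant, $Q$ is concave in $a$, convex in $b$, and zero on both axes. Hence

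$$W(t^+)\le\frac{a^+}{a}\,\frac{b^+}{b}\,Q(t)\le\Big(1+\frac ua-\frac{|v|}{b}\Big)W(t).$$

Since $W(t)=Q(t)\le P(t)$, (4.4) gives $bp/2\le W(t)\le ap$. Therefore

$$D\ge-up+\tfrac12|v|p+u|v|=u^2+\tfrac12|v|p\ge u^2+\tfrac12p^2\ge c(u^2+v^2).$$

*Case 4: $a^+\ge0$, $u<0$, $b<0$ and $b^+<0$.* Here $p<0$ and $v=|p|+|u|$. Thus $s^+>s\ge0$ and $|b^+|<|b|$, so

$$a^+/|b^+|=1+s^+/|b^+|\ \ge\ 1+s/|b|=a/|b|.$$

By homogeneity, $Q(t)=b^2\int_0^1|\psi(a/|b|,-\xi)|\,\mathrm d\xi$, and the integral is nonincreasing in $a/|b|$. Consequently

$$W(t^+)\le(b^+/b)^2\,W(t)\le(1-v/|b|)\,W(t).$$

Lemma 2.1(ii) and (4.2) give $W(t)\ge\beta b^2/2\ge c|b||p|$. Hence $D\ge cv|p|+|u|v\ge cv^2$, and $|u|\le v$.

*Case 5: $a^+<0$.* Here $u<0$ and $|a^+|=|u|-a$. By (4.3),

$$D\ge\frac{p^2}{2L}-\frac L2(|u|-a)^2+u^2-p|u|.$$

If $p\le0$, the right side is at least $p^2/(2L)+(1-L/2)u^2$. If $p>0$, then $p/L\le a\le|u|$, and replacing $a$ by $p/L$ gives $D\ge(1-L/2)u^2$. Since $v=-p-u$, both alternatives yield $D\ge c(u^2+v^2)$. □

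For arbitrary $t,t'\in\mathcal H$ we write

$$e=s'-s+\psi(t),\qquad \omega=|\psi(t)|+\|t'-t\|.$$

Note that $|e|\le\sqrt2\,\omega$.

**LEMMA 4.2.** *For all $t,t'\in\mathcal H$,*

$$W(t')-W(t)+(a'-a)(b'-b)\le-c\,(\psi(t')-\psi(t))^2+C|e|\omega.$$

*Proof.* The function $W$ is locally Lipschitz. At points off the axes where (4.1) selects $Q$, we have $|b|\le2|\min(a,b)|$; in the positive quadrant this follows from (4.4). At these points both partial slopes of $Q$ are at most $L|b|$ in absolute value. The same argument applies to $P$. Hence $\|\nabla W\|\le C|\min(a,b)|$ almost everywhere in $\mathcal H$.

Apply Lemma 4.1 to $t^+=t'-(e/2,e/2)$. On the segment from $t^+$ to $t'$ we have $|\min(a,b)|\le C\omega$. So replacing $t^+$ by $t'$ changes each of $W(t^+)$, $uv$ and $(\psi(t^+)-\psi(t))^2$ by at most $C|e|\omega$. □

The decrease in Lemma 4.2 measures only the change of the residual. To exclude a long drift with an almost constant residual, we need a second function.

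Fix a complementary pair $t^*=(a^*,0)$ with $a^*\ge0$. For $t^*=(0,b^*)$, exchange the roles of the variables. Put

$$U(s)=\frac{(s-a^*)^2}{2\beta},\qquad \widetilde U(s)=\frac{s^2}{2\alpha}+\frac{(a^*)^2}{2\beta}-\frac{a^*}{\beta}\min\Big(s,\frac{a^*}4\Big).$$

Divide $\mathcal H$ into the *first sector* $\beta b\le\alpha a$ and the *second sector* $\beta b>\alpha a$. Define $V(t)=U(s)$ in the first sector and $V(t)=\widetilde U(s)$ in the second.

**LEMMA 4.3.** *For all $t,t'\in\mathcal H$, with constants independent of $t^*$,*

$$c(s-s^*)^2\le V(t)\le C\|t-t^*\|^2, \tag{4.6}$$

$$V(t')-V(t)+(a-a^*)(b-b^*)\le C\big(\omega^2+|e|\,\|t-t^*\|\big). \tag{4.7}$$

*Proof.* In the first sector, $a\ge0$ and $|b|\le C|\psi(t)|$. In the second sector, $b>0$, $|a|\le C|\psi(t)|$ and $|a|\le Cb$, so that $s+a^*\le C\|t-t^*\|$. Also $\widetilde U(s)\ge s^2/(2\alpha)+(a^*)^2/(4\beta)$. These facts give (4.6).

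Put $p=\psi(t)$, so that $s'-s=e-p$. If $t$ is in the first sector, then

$$U(s')-U(s)+(a-a^*)b=\frac{(a-a^*)(\beta b-p)-bp+(s-a^*)e}{\beta}+\frac{(s'-s)^2}{2\beta}. \tag{4.8}$$

We have $bp\ge0$, and Lemma 2.1(ii) gives $(a-a^*)(\beta b-p)\le Cb^2$. So (4.8) is bounded by the right side of (4.7).

If $t$ is in the second sector, then

$$\frac{(s')^2-s^2}{2\alpha}+ab=\frac{b(\alpha a-p)-ap+se}{\alpha}+\frac{(s'-s)^2}{2\alpha}, \tag{4.9}$$

which is bounded in the same way. The remaining part of $\widetilde U(s')-\widetilde U(s)+(a-a^*)b$ equals, for some $\theta\in[0,1]$,

$$\frac{a^*}{\beta}\,\theta\,(p-e)-a^*b\le\frac{a^*}{\beta}|e|. \tag{4.10}$$

Here we used $p\le\beta b$ and $b>0$. This proves (4.7) when $t$ and $t'$ are in the same sector.

If they are in different sectors, then $|\alpha a-\beta b|\le C\|t'-t\|$. Together with Lemma 2.1(iii), this gives $\|t\|\le C\omega$. Furthermore,

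$$U(s')-\widetilde U(s')=\Big(\frac1{2\beta}-\frac1{2\alpha}\Big)(s')^2-\frac{a^*}{\beta}\max\Big(s'-\frac{a^*}4,\,0\Big),$$

and the last term vanishes unless $a^*<4s'$. Thus

$$s'\le C\omega,\qquad |U(s')-\widetilde U(s')|\le C(s')^2. \tag{4.11}$$

So a change of sector adds at most $C\omega^2$. □

Now let $t^k$ be any sequence in $\mathcal G$ with $s^k\ge0$, and let $t^*$ be any solution. Put

$$r_k=\|\Psi(t^k)\|,\qquad d_k=\|s^k-s^*\|,\qquad \delta_k=\|\Psi(t^{k+1})-\Psi(t^k)\|^2,$$

$$e^k=s^{k+1}-s^k+\Psi(t^k),\qquad \varepsilon_k=\|e^k\|,\qquad \eta_{k,l}=\sum_{j=k}^{k+l-1}\varepsilon_j.$$

Let $W_k$ and $V_k$ be the sums of $W$ and $V$ over the $m$ coordinates of $t^k$. By (3.3), (4.3) and (4.6),

$$cr_k^2\le W_k\le Cr_k^2,\qquad cd_k^2\le V_k\le Cd_k^2,\qquad r_k\le Cd_k.$$

**LEMMA 4.4.** *There is an integer $l_0\le C$ such that, for all $k\ge0$ and $l\ge1$,*

$$W_{k+1}\le W_k-c\delta_k+C\varepsilon_k(r_k+\varepsilon_k), \tag{4.12}$$

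$$d_{k+l}^2\le C\big(d_k^2+l(r_k+\eta_{k,l})^2\big), \tag{4.13}$$

$$r_k^2\le C\Big(\frac{d_k^2}{l^2}+\eta_{k,l}^2+l\sum_{j=k}^{k+l-1}\delta_j\Big)\qquad\text{if } l\ge l_0. \tag{4.14}$$

*Proof.* By (3.3), $\|t^{k+1}-t^k\|\le r_k+\varepsilon_k$. Sum Lemma 4.2 and (4.7) over the coordinates. The sums of the product terms are nonnegative by (3.3). We obtain (4.12) and

$$V_{k+1}\le V_k+C\big((r_k+\varepsilon_k)^2+\varepsilon_kd_k\big). \tag{4.15}$$

Write $\eta=\eta_{k,l}$. From (4.12), $\sqrt{W_{j+1}}\le\sqrt{W_j}+C\varepsilon_j$. Hence $r_j\le C(r_k+\eta)$ for $k\le j\le k+l$. Let $\bar d$ be the largest $d_j$ in this range. Summing (4.15) gives

$$\bar d^{\,2}\le C\big(d_k^2+l(r_k+\eta)^2+\eta\bar d\big),$$

which implies (4.13).

The last step is a discrete interpolation argument of Landau–Kolmogorov type. We have

$$l\,\Psi(t^k)=s^k-s^{k+l}+\sum_{j=k}^{k+l-1}e^j-\sum_{j=k}^{k+l-1}\big(\Psi(t^j)-\Psi(t^k)\big).$$

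By the Cauchy–Schwarz inequality,

$$r_k\le\frac{d_k+d_{k+l}+\eta}{l}+\Big(l\sum_{j=k}^{k+l-1}\delta_j\Big)^{1/2}.$$

Square this and insert (4.13). The resulting term $Cr_k^2/l$ can be absorbed on the left once $l\ge2C$. This gives (4.14). □

We can now prove the main result.

**THEOREM 4.5.** *Suppose that (H1)–(H3) hold; in particular, any $\tau<\underline\gamma$ is allowed. Then, from every initial point, the sequence $(y^k,w^k)$ generated by Algorithm B converges to a solution of (3.1). The convergence is R-linear if $\mu_k$ and $\|x^k-x^*\|$ decay geometrically.*

*Proof.* Apply Lemma 4.4 to the sequence $t^k$ of Lemma 3.1, for which $\sum_k\varepsilon_k<\infty$. By (4.12), $r_k$ is bounded, $W_k$ converges and $\sum_k\delta_k<\infty$. For a fixed solution, (4.13) gives $d_k^2=O(k)$.

We first show that $r_k\to0$. Fix $B\ge1$. For large $K$, average (4.14) over $K\le k<2K$ with $l=\lceil B\sqrt K\rceil$. Each $\delta_j$ occurs in at most $l$ of the sums, so

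$$\frac1K\sum_{k=K}^{2K-1}r_k^2\le C'\Big(\frac K{l^2}+\Big(\sum_{j\ge K}\varepsilon_j\Big)^2+\frac{l^2}K\sum_{j\ge K}\delta_j\Big),$$

where $C'$ is independent of $B$ and $K$. As $K\to\infty$, the right side tends to $C'/B^2$. Since $B$ is arbitrary and $W_k$ converges, we get $W_k\to0$ and $r_k\to0$.

By Proposition 2.3, for every large $k$ there is a solution for which $d_k\le C'r_k$. The constants in (4.14) do not depend on the solution. So we can fix $l\ge l_0$ large enough to absorb the term $Cd_k^2/l^2$ on the left of (4.14). Estimating the sum of the $\delta_j$ by (4.12), we obtain for all large $k$

$$W_k\le C'\big(W_k-W_{k+l}+\eta_{k,l}\sqrt{W_k}+\eta_{k,l}^2\big).$$

Hence, for some $\theta\in(0,1)$ and a new $C'$,

$$\sqrt{W_{k+l}}\le\theta\sqrt{W_k}+C'\eta_{k,l}. \tag{4.16}$$

Since $\sum_k\eta_{k,l}\le l\sum_k\varepsilon_k$, it follows that $\sum_kr_k<\infty$. As $\|t^{k+1}-t^k\|\le r_k+\varepsilon_k$, the sequence $t^k$ converges, and its limit is a solution. By Lemma 3.1, $\hat t^k$ has the same limit.

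If $\mu_k$ and $\|x^k-x^*\|$ decay geometrically, then so do $\varepsilon_k$ and $\|t^k-\hat t^k\|$. By (4.16) so does $r_k$, and the convergence is R-linear. □

Combining this with Lemma 2.2(ii) gives a statement about the undamped correction.

**COROLLARY 4.6.** *Let $\lambda\in(-2,2)$, and suppose that (H1) and (H3) hold. Freeze the Jacobian at $(y^0,w^0,\mu_0)$, where $\mu_0>0$ and $\rho_\lambda\mu_0\ge\max_i\big((y_i^0)^2+(w_i^0)^2\big)$. Then the conclusions of Theorem 4.5 hold with $\tau=1$.*

## 5. Rates of Convergence

Lemma 4.4 uses no property of $\mathcal G$ other than (3.3). So let $F$ be any maximal monotone operator on $\mathbb R^m$, and suppose that the problem

$$w\in F(y),\qquad 0\le w\perp y\ge0 \tag{5.1}$$

has a solution. Consider the iteration

$$w^{k+1}\in F(y^{k+1}),\qquad \Gamma_y(y^{k+1}-y^k)+\Gamma_w(w^{k+1}-w^k)=-\tau\Phi(y^k,w^k,0). \tag{5.2}$$

For affine $F$ this is Algorithm B with fixed $x$ and $\mu_k=0$. For $\lambda=-2$ it is Douglas–Rachford splitting in which the ratio of the two step sizes is $\gamma_i'/\gamma_i$ in coordinate $i$.

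Let $\mathcal G$ now be the image of the graph of $F$ under (3.2), with $\Lambda=I$. This set is maximal monotone. By Minty's theorem [11], the map $(a,b)\mapsto a+b$ is a bijection from $\mathcal G$ onto $\mathbb R^m$, so (5.2) is well defined.

**THEOREM 5.1.** *Suppose that (H2) holds, $w^0\in F(y^0)$ and $\Gamma_yy^0+\Gamma_ww^0\ge0$. Let $R$ be the distance from $(y^0,w^0)$ to the nonempty solution set of (5.1).*

(i) *There are $C,\vartheta>0$, depending only on $\lambda,\tau,L,\underline\gamma,\overline\gamma$ and not on $F$ or $m$, such that*

$$\|\min(y^k,w^k)\|\le CR\,k^{-\vartheta}\qquad(k\ge1).$$

(ii) *If $\lambda=-2$, one can take $\vartheta=1/2$, and $(y^k,w^k)$ converges to a solution of (5.1).*

*Proof.* We have $s^k\ge0$ and $\varepsilon_k=0$ for all $k$, so $W_k$ is nonincreasing. Choose a solution with $d_0\le CR$. We may assume that $d_0>0$. Since $\|\min(y^k,w^k)\|^2\le CW_k$, it suffices to estimate $W_k$.

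(i) Let $l_0\le l\le K$. Average (4.14) over $n\le k<n+K$, and use (4.12) and (4.13). This gives

$$W_{n+2K}\le C_1\Big(\frac{d_n^2+KW_n}{l^2}+\frac{l^2}K\,(W_n-W_{n+2K})\Big).$$

Suppose that $W_n>0$. Put $B=\max(l_0,2\sqrt{C_1})$, let $K$ be the least integer not below $\max(4B^2,d_n^2/W_n)$, and take $l=\lceil B\sqrt K\rceil$. Then $l_0\le l\le K$, and

$$W_{n+2K}\le\tfrac12W_n+4B^2C_1(W_n-W_{n+2K}).$$

Using also $W_n\le Cd_n^2$ and (4.13), we obtain constants $\theta\in(0,1)$ and $C_2\ge2$ such that

$$W_{n+2K}\le\theta W_n,\qquad d_{n+2K}^2\le C_2d_n^2,\qquad K\le Cd_n^2/W_n.$$

Given $\xi\in(0,1]$, repeat this construction from $n=0$ until $W_n\le\xi d_0^2$. At most $C+\log(1/\xi)/\log(1/\theta)$ rounds are needed, and round $j$ has at most $CC_2^j/\xi$ iterations. The total is at most $C\xi^{-\nu}$, where $\nu=1+\log C_2/\log(1/\theta)$. Since $W_k$ is nonincreasing, $W_k\le Cd_0^2k^{-1/\nu}$.

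(ii) Now $\psi=\min(\alpha a,\beta b)$, with $\alpha,\beta\le L<2$. Consider one coordinate. Write $p_k=\psi(t^k)$, and let $D_k\ge0$ be the quantity (4.5) for step $k$.

With $e=0$, expression (4.8) equals $-(1-\beta/2)b^2$, expression (4.9) equals $-(1-\alpha/2)a^2$, and (4.10) is nonpositive. So (4.11) gives

$$V(t^{k+1})-V(t^k)+(a^k-a^*)(b^k-b^*)\le-cp_k^2+C\chi_k(s^{k+1})^2, \tag{5.3}$$

where $\chi_k=1$ if step $k$ changes the sector and $\chi_k=0$ otherwise.

Suppose that $\chi_k=1$. The increment $(u,v)$ of this step satisfies $|u|+|v|\le|p_k|+2\min(|u|,|v|)$. Hence (4.5) and (4.11) give

$$s^{k+1}\le C_3\big(|p_k|+\sqrt{D_k}\big). \tag{5.4}$$

Put $l=\lceil C_3\rceil+1$, and suppose that $k\ge l$. According as $p_k\ge0$ or $p_k<0$, use

$$0\le s^{k+1+l}=s^{k+1}-\sum_{j=k+1}^{k+l}p_j\qquad\text{or}\qquad 0\le s^{k+1-l}=s^{k+1}+\sum_{j=k+1-l}^{k}p_j.$$

Since $|p_{j+1}-p_j|\le C\sqrt{D_j}$, both cases give

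$$l|p_k|\le s^{k+1}+C\sum_{|j-k|\le l}\sqrt{D_j}.$$

Together with (5.4), this implies $(s^{k+1})^2\le C\sum_{|j-k|\le l}D_j$.

By (3.3), the sum of the $D_k$ over all steps and all coordinates is at most $W_0$. By (5.4), the steps with $k<l$ contribute at most $CW_0$ to the last term of (5.3), after summation over the coordinates. Summing (5.3) therefore gives

$$V_k+c\sum_{j<k}r_j^2\le V_0+CW_0\le Cd_0^2.$$

Thus $kW_k\le Cd_0^2$, which is the asserted rate, and $d_k\le Cd_0$.

The sequence is bounded and $r_k\to0$, so it has an accumulation point that is a solution. The bound $d_k\le Cd_0$ holds for every solution, and it can be restarted at any index $n$. Applied to the accumulation point, it gives $d_k\le Cd_n$ for all $k\ge n$. Hence the whole sequence converges. □

## 6. Examples

In the following examples $x$ is fixed, $N=0$ and $\mu_k=0$. The vector of ones is denoted by $\mathbf 1$.

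**EXAMPLE 1** (*the step bound*). Let $\Gamma_y,\Gamma_w$ be arbitrary and suppose that

$$\tau>\frac{4}{2-\lambda}\,\underline\gamma. \tag{6.1}$$

Take $M=\sigma I$ with $\sigma>0$. The coordinates decouple, and coordinate $i$ iterates the convex function

$$g(y)=y-\frac{\tau\,\phi(y,\sigma y+q_i,0)}{\gamma_i+\sigma\gamma_i'}.$$

If $\underline\gamma=\gamma_i$, take $q=\mathbf 1$. The unique fixed point is $0$, and

$$g'(0)=1-\frac{\tau(2-\lambda)}{2(\gamma_i+\sigma\gamma_i')}<-1\quad\text{for small }\sigma.$$

If $\underline\gamma=\gamma_i'$, take $q=-\mathbf 1$. The unique fixed point is $1/\sigma$, and

$$g'(1/\sigma)=1-\frac{\tau(2-\lambda)\sigma}{2(\gamma_i+\sigma\gamma_i')}<-1\quad\text{for large }\sigma.$$

In either case the fixed point is repelling, so a convergent orbit must hit it exactly. For $\lambda>-2$ the function $g$ is strictly convex. For $\lambda=-2$ we choose $\sigma$ so that neither linear piece of $g$ is constant. Then every point has at most two preimages, and the iteration fails to converge for all but countably many $y_i^0$.

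Thus, for every choice of $\Gamma_y$ and $\Gamma_w$, the bound $\underline\gamma$ in Theorem 4.5 cannot be increased for the CHKS function. For the Fischer–Burmeister function it cannot be increased beyond $2\underline\gamma$.

**EXAMPLE 2** (*loss of nonexpansiveness*). Let $\lambda=-2$ and

$$M=\begin{pmatrix}0&-3\\3&0\end{pmatrix},\qquad q=0,\qquad \Gamma_y=\tfrac95I,\qquad\Gamma_w=\tfrac15I.$$

These are the partial Jacobians of $\Phi$ at any point with $w_i-y_i=4$ and $\mu=9/4$. Theorem 4.5 applies for every $\tau<1/5$.

Since $I-M$ is nonsingular, $\min(y,w)$ equals $(y_1,w_2)$ on one nonempty open set and $(w_1,y_2)$ on another. On these sets the map $y^k\mapsto y^{k+1}$ has the Jacobians

$$J_1=I-2\tau\begin{pmatrix}1&0\\4/3&0\end{pmatrix},\qquad J_2=I-2\tau\begin{pmatrix}0&-4/3\\0&1\end{pmatrix}.$$

For $0<\tau<1$, their powers converge to the projections $y\mapsto(0,y_2-\frac43y_1)$ and $y\mapsto(y_1+\frac43y_2,0)$. Hence

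$$J_2^{\,k}J_1^{\,k}(1,0)^{\mathrm T}\to-\tfrac{16}9(1,0)^{\mathrm T}.$$

So there is no norm in which both $J_1$ and $J_2$ have operator norm at most one. The iteration is therefore not nonexpansive in any norm, however small $\tau$ is.

**EXAMPLE 3** (*$P$-matrices*). Assumption (H1) cannot be replaced by the $P_0$ property used in [9]. Let $\Gamma_y=\Gamma_w=I$ and

$$M=\frac1{20}\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix},\qquad q=-M\mathbf 1.$$

All principal minors of $M$ are positive, so the solution $y=\mathbf 1$, $w=0$ is unique. The iteration map is smooth near it, and its Jacobian there is

$$I-\tau\,\frac{2-\lambda}{2}\,(I+M)^{-1}M.$$

The matrix $M$ has the eigenvalue $\zeta=(-1+3\sqrt3\,\mathrm i)/40$, for which

$$\operatorname{Re}\frac{\zeta}{1+\zeta}=\frac{\operatorname{Re}\zeta+|\zeta|^2}{|1+\zeta|^2}=\frac{-3/400}{|1+\zeta|^2}<0.$$

So the Jacobian has an eigenvalue of modulus greater than one for every $\tau>0$ and every $\lambda$.

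For all sufficiently small $\tau$, the iteration map is a bi-Lipschitz homeomorphism of $\mathbb R^3$. By the center-stable manifold theorem [16, Theorem III.7], the orbits that stay near the solution lie on a submanifold of positive codimension. Its iterated preimages have measure zero. Hence, for these $\tau$, the iteration fails to converge from almost every initial point.

## 7. Concluding Remarks

We have shown that one factorization, computed at an arbitrary point, is enough to solve monotone linear complementarity constraints that have a solution. An admissible step size can be read off the frozen partial derivatives, with no knowledge of $M$ or of the solution set. Neither the nondegeneracy nor the boundedness assumed in [9] for the full optimization problem is needed for this task.

Three questions remain. For $\lambda>-2$, the exact step threshold lies between $\underline\gamma$ and $4\underline\gamma/(2-\lambda)$, and we have not determined it. We do not know whether $\vartheta=1/2$ is possible in Theorem 5.1 for these $\lambda$. Finally, it would be interesting to find a rule for $\mathrm dx^k$ that uses the same factorization and leads to a stationary point of (1.1).
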